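\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\swf}{\texttt{SafeWF}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1:}}
\allowdisplaybreaks

\title{Safe Water-Filling for Scheduling with Untrusted Progress Bars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by computing systems whose jobs report their own progress, we study how to minimize total completion time when job sizes are unknown and the reports may be false. Each job emits a signal, supposedly after an $\alpha$ fraction of its processing. With truthful signals, the best competitive ratio is $1+\alpha$. Benomar, Cosson, Lindermayr and Schl\"oter (2025) showed that the best worst-case ratio of a deterministic algorithm with this guarantee lies between $1+\Omega(\alpha^{-1/2})$ and $1+1/\alpha$, and left the gap as an open problem. We prove that the answer is exactly
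\[
\frac12+\sqrt{\frac1\alpha+\frac54}
\]
for every $\alpha\in(0,1)$ and every number of identical machines. Our approach shares a water-filling step with a method for safe data collection.

On one machine, the optimal ratio is attained by an algorithm that also degrades smoothly with the signal error, and we locate the rest of the consistency-robustness trade-off to within an additive $1/3$. As a second application, we determine the exact three-way trade-off between consistency, robustness and smoothness for deterministic scheduling with a predicted job order.
\end{abstract}

\section{Introduction}\label{sec:intro}
A scheduler that wants to minimize total completion time should run short jobs first \citep{Smith56}, but it seldom knows which jobs are short. Without any information, sharing the machine equally (round robin) is $2$-competitive, and this is optimal \citep{MPT94}. Many jobs, however, reveal something about their size while they run. \citet{BCLS25} model this by a \emph{progress bar}. In the basic version, a job emits one signal, which claims that an $\alpha$ fraction of it is done. The natural \emph{production policy} runs round robin until a signal appears and then finishes the job that sent it. With truthful signals it has the optimal ratio $1+\alpha$. With false signals its ratio is unbounded.

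Protecting this policy against false signals raises three difficulties:
\begin{itemize}
\item \textbf{Challenge 1. Costly Information:} Signals appear only if jobs are processed. This exploration already uses the whole allowance $\alpha$, so nothing is left to pay for protection.
\item \textbf{Challenge 2. Safety:} Any unfinished job may be about to end, whatever its bar shows. The schedule must be acceptable for every instance that agrees with the observations.
\item \textbf{Challenge 3. Brittleness:} Real signals are never exact. The known robust algorithm gives up worst-case performance in order to tolerate small errors \citep[Theorem 2.4]{BCLS25}.
\end{itemize}

Call an algorithm $\beta$-\emph{consistent} if it is $\beta$-competitive under truthful signals, and $\gamma$-\emph{robust} if it is $\gamma$-competitive under arbitrary signals. \citet[Theorems 2.4 and 2.5]{BCLS25} give a $(1+\alpha)$-consistent algorithm with robustness $1+1/\alpha$, and a deterministic lower bound of $1+\Omega(\alpha^{-1/2})$. Closing this gap is the first open problem in their Section 6. We therefore ask \emph{how robust a scheduler can be if it gives up nothing when the signals are truthful}.

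Our starting point is the work of \citet{ZK21} on safe data collection. They observe that mixing a production policy with uniform exploration wastes the exploration budget. In its place, they impose safety against all parameters compatible with the side information, give the free mass to the least explored actions by water-filling, and recompute the design as information arrives. We borrow the idea of replacing mixing by water-filling, with jobs in place of actions and elapsed times in place of sampling probabilities.

\subsection{Main Contributions}
Let
\begin{equation}\label{eq:R}
R(\alpha)=\frac12+\sqrt{\frac1\alpha+\frac54},\qquad\text{the root $\gamma>2$ of}\quad(\gamma-2)(\gamma+1)=\frac1\alpha-1 .
\end{equation}
All our results concern deterministic algorithms.
\begin{itemize}
\item \textbf{Optimal Robustness:} The least robustness of a $(1+\alpha)$-consistent algorithm is exactly $R(\alpha)$, on any number of identical machines (Theorems \ref{thm:upper}, \ref{thm:parallel} and \ref{thm:lower}). This settles the open problem, including the constant. For $\alpha=0.01$, the guarantee improves from $101$ to less than $10.6$.
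\item \textbf{Smoothness at No Cost in Robustness:} On one machine, the optimal algorithm also tolerates inexact signals (Theorem \ref{thm:upper}). The coefficient of the error is $\alpha^{-1}+O(\alpha^{-1/2})$, against at least $8\alpha^{-2}$ for the earlier robust algorithm.
\item \textbf{The Rest of the Trade-off:} On one machine and for every $\varepsilon\in[\alpha,1)$, the least robustness at consistency $1+\varepsilon$ lies between $R(\varepsilon)-1/3$ and $R(\varepsilon)$ (Corollary \ref{cor:tradeoff}).
\item \textbf{Application to Predicted Orders:} Suppose that an order of the jobs is predicted in advance, with inversion error $\eta$. For $\gamma>2>\beta$, we characterize the triples $(\gamma,\beta,c)$ for which the guarantee $\min\{\gamma\OPT,\ \beta\OPT+c\eta\}$ is achievable (Theorem \ref{thm:order}).
\end{itemize}

\subsection{Additional Related Works}\label{sec:related}
\noindent\textbf{Scheduling with Predictions:} \citet{PSK18} introduced predicted job sizes and obtained robustness by time sharing with round robin. \citet{LM22} extended this to predicted orders and defined the inversion error. \citet{WZ20} proved the first lower bounds and solved the case of two jobs. Our lower bounds use their adversary, which ends all unfinished jobs at a chosen moment. More recently, \citet{LCL26} gave near-optimal bounds for any number of jobs.

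The closest work is by \citet{BP26}, who determine the deterministic consistency-robustness trade-off for predicted orders and sizes exactly. Their algorithm follows the predicted order as fast as possible, subject to the invariant \eqref{eq:safe} below. This invariant and this greedy rule are theirs, and our single-machine algorithm extends the rule to orders that have to be discovered. Their trade-off does not answer the question for progress bars, because no order is known at time zero and any cost of robustness on top of the exploration would break $(1+\alpha)$-consistency. The answers also differ (Remark \ref{rem:compare}).

\para{Safe Exploration} Safety relative to a baseline has been studied in bandits \citep{WSLS16} and in experimental design \citep{ZK21}. There, the constraint protects the production policy and exploration is maximized. Here the roles are exchanged: the constraint demands exploration, and the production policy receives whatever remains.

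\section{Problem Formulation}\label{sec:model}
\noindent\textbf{Notations:} We write $y_+=\max\{y,0\}$, $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf 1$ for the all-ones vector. For $x\in\mathbb R_+^n$ and $z\ge0$, let
\[
N_z(x)=|\{j:x_j>z\}|,\qquad \Gamma(x)=\sum_{i<j}|x_i-x_j|,\qquad \eta(x)=\sum_{i<j}(x_i-x_j)_+ .
\]

\para{Progress Bar Setup} There are $n$ jobs, all available at time $0$, with unknown sizes $p_j>0$. An algorithm assigns processing rates that sum to at most $1$. Let $e_j(t)$ be the \emph{elapsed time} of job $j$, that is, the processing it has received by time $t$. The job finishes at the time $C_j$ when $e_j$ reaches $p_j$. It emits its signal when $e_j$ reaches an unknown value $s_j\in[0,p_j]$. The algorithm knows $n$ and $\alpha\in(0,1)$, and it observes signals and completions. An instance is \emph{truthful} if $s_j=\alpha p_j$ for all $j$.

The cost is $\ALG=\sum_jC_j$. By \citet{Smith56}, the optimal cost for sizes $x$ is
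\begin{equation}\label{eq:opt}
\OPT(x)=\|x\|+\sum_{i<j}\min\{x_i,x_j\}=\int_0^\infty\binom{N_z(x)+1}{2}dz=\frac{(n+1)\|x\|-\Gamma(x)}{2},
\end{equation}
and we abbreviate $\OPT=\OPT(p)$. The cost paid by time $t$ is $A(t)=\sum_j\min\{C_j,t\}$. It grows at a rate equal to the number of unfinished jobs. Let $\tau_{ij}=\min\{t,C_i,C_j\}$. If the machine does not idle, then $\min\{C_j,t\}=e_j(t)+\sum_{i\ne j}e_i(\tau_{ij})$. This gives the usual decomposition into pairs \citep{MPT94}:
\begin{equation}\label{eq:pairs}
A(t)=\|e(t)\|+\sum_{i<j}\big(e_i(\tau_{ij})+e_j(\tau_{ij})\big).
\end{equation}
The work left at time $t$ must still be scheduled, so we also have
\begin{equation}\label{eq:residual}
\ALG\ge A(t)+\OPT(p-e(t)).
\end{equation}

\para{Objective} An algorithm is $\beta$-consistent if $\ALG\le\beta\OPT$ on all truthful instances, and $\gamma$-robust if $\ALG\le\gamma\OPT$ on all instances. Both conditions range over all $n$. We want to minimize $\gamma$ subject to $\beta=1+\alpha$.

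\para{Side Information} At time $t$, the only reliable fact about an unfinished job is $p_j>e_j(t)$. Robustness is thus a constraint over a box of instances. As with the interval side information of \citet{ZK21}, a corner of the box decides it.

\begin{lemma}\label{lem:safe}
A deterministic algorithm is $\gamma$-robust if and only if, on every instance and at every time $t$,
\begin{equation}\label{eq:safe}
\sigma(t):=\gamma\OPT(e(t))-A(t)\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Sufficiency follows by letting $t\to\infty$. For necessity, give every job that is unfinished at time $t$ the size $e_j(t)+\xi$, and move every signal not yet emitted to the end of its job. The algorithm behaves identically up to time $t$ on the new instance, so it pays at least $A(t)$. Apply robustness and let $\xi\downarrow0$.
\end{proof}

We call \eqref{eq:safe} the \emph{safety constraint} and $\sigma$ the \emph{slack}. Before the first completion, $A(t)=nt$ and $\OPT(e(t))\le(n+1)t/2$. Hence $\gamma\ge2$ is necessary.

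\subsection{Mixing and Fixed Bursts are Sub-Optimal}\label{sec:mixing}
We first check that the two existing ways of protecting the production policy do not reach $R(\alpha)$.

\begin{example}[\textbf{Mixing}]
Give a share $1-\lambda$ of the machine to the production policy and a share $\lambda\in(0,1)$ to round robin. If all jobs are long and only job $1$ signals, at time $0$, then $A(1)=n$ and $\OPT(e(1))=1-\lambda+\lambda(n+1)/2$. By Lemma \ref{lem:safe}, $\gamma\ge2/\lambda$.

Now take $n$ truthful unit jobs. They all signal at time $\alpha n$, and the $i$-th completion comes at least $(1-\alpha)i$ later. By then each remaining job has elapsed time at least $\alpha+\lambda(1-\alpha)i/n$. By \eqref{eq:pairs}, the consistency is at least $1+\alpha+\lambda(1-\alpha)/3$. So no such mixture is $(1+\alpha)$-consistent.
\end{example}

\begin{example}[\textbf{Fixed Bursts}]
The $(1+1/\alpha)$-robust algorithm of \citet{BCLS25} serves the least processed jobs, and runs a job $j$ that signals alone until $e_j=s_j/\alpha$. Let all jobs be long, and let $k$ of them signal at elapsed time $1$. Write $b=1/\alpha-1$. After the $k$ bursts, $A=n(n+bk)$ and $\OPT(e)=\binom{n+1}2+b\binom{k+1}2$. As $n\to\infty$ with $k/n\to1/(1+\alpha^{-1/2})$, the ratio tends to $1+\alpha^{-1/2}$, which exceeds $R(\alpha)$.
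\end{example}

\section{Safe Water-Filling}\label{sec:swf}
By the last expression in \eqref{eq:opt}, a given amount of work raises $\OPT(e)$ the most when it makes $e$ as flat as possible. So when the safety constraint binds, the work taken from the production policy should go to the least processed jobs. The Safe Water-Filling (\swf) algorithm diverts just enough work in this way.

\para{Additional Notations for the Algorithm} Fix $\gamma>2$. The \emph{head} is the job that signaled first among the unfinished jobs that have signaled, with ties broken by a fixed rule. If no unfinished job has signaled, there is no head. The other $m$ unfinished jobs form the \emph{pool}. They always have the same elapsed time $h$, the \emph{water level}, which stays fixed once the pool is empty. If there is a head and its elapsed time is $a$, let
\[
u=1+|\{j\text{ finished}:p_j>a\}|,\qquad v=1+|\{j\text{ finished}:p_j>h\}|,
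\]
\begin{equation}\label{eq:DG}
D=m+1-\gamma u,\qquad G=\frac m2\big((\gamma-2)(m+1)+2\gamma v\big).
\end{equation}
As we verify below, $D$ is the slack consumed per unit of work on the head, and $G$ is the slack gained per unit rise of the level. \swf\ uses the whole machine, according to three rules.

\medskip
\noindent\textbf{Rule 1. Explore:} If there is no head, share the machine equally within the pool.

\noindent\textbf{Rule 2. Follow:} If there is a head, and $\sigma>0$ or $D\le0$, run the head alone.

\noindent\textbf{Rule 3. Fill:} Otherwise, run every pool job at $D/G$ times the rate of the head.

\begin{lemma}\label{lem:swf}
\swf\ is well defined and $\gamma$-robust. Every unfinished job has $e_j\ge h$, and whenever there is a head,
\begin{equation}\label{eq:dsigma}
d\sigma=-D\,da+G\,dh .
\end{equation}
\end{lemma}
\begin{proof}
Under Rule 3 we have $0<D<m$ and $G\ge2m$. So the head always moves faster than the pool, and $a\ge h$.

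Differentiate the first expression in \eqref{eq:opt}. The head contributes its own term and $u-1$ pairs with finished jobs. The pool contributes $m$ own terms, $\binom m2$ internal pairs, and $mv$ pairs with the head or a finished job. Hence
\[
d\OPT(e)=u\,da+\Big(mv+\frac{m(m+1)}2\Big)dh,\qquad dA=(m+1)(da+m\,dh),
\]
which gives \eqref{eq:dsigma}. Under Rule 1, similarly, $d\sigma\ge(\gamma m(m+1)/2-m^2)\,dh\ge0$. Rule 2 lowers $\sigma$ only while it is positive, and Rule 3 keeps it at $0$. Thus \eqref{eq:safe} holds.

The rates change only at signals, at completions, when $a$ or $h$ reaches the size of a finished job, and when $\sigma$ falls to $0$. There are finitely many events of the first three kinds, and at most one of the last kind between two consecutive ones. So the schedule has finitely many pieces.
\end{proof}

Jobs that have not signaled are all in the pool, so signals appear in increasing order of $s_j$. In the analysis of our algorithms we number the jobs in signal order, so that $s_1\le\dots\le s_n$.

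\section{Application I: Untrusted Progress Bars}\label{sec:bars}
\subsection{A Single Machine}
\swf\ is robust by construction. What has to be shown is that for $\gamma=R(\alpha)$, safety costs nothing beyond the exploration that is needed anyway. We measure the signal error as \citet{BCLS25} do, by $E=\sum_j|s_j-\alpha p_j|$.

\begin{theorem}\label{thm:upper}
With $\gamma=R(\alpha)$, on every instance, \swf\ satisfies
\[
\ALG\le\min\Big\{\gamma\OPT,\ \ (1+\alpha)\OPT+\Big(\frac1\alpha+2\gamma+2\Big)nE\Big\}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
View $\OPT$ as an integral over layers $z$, and stop at the last moment when Rule 3 is used. Up to error terms, each layer below the level $h$ has supplied slack of at least $\gamma-2$ times its value. Each layer between $h$ and $h/\alpha$ has consumed at most $1/(\gamma+1)$ times its value, and the higher layers are untouched. Since the slack is zero, \eqref{eq:R} shows that the water costs at most $\alpha$ times the layers below $h/\alpha$. All later water serves to find signals, and it costs at most $\alpha$ times the layers above $h/\alpha$. The complete proof is in Appendix \ref{app:upper}.
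\end{proof}

\begin{remark}[\textbf{Smoothness}]
For $\rho\in(0,1)$, Theorem 2.4 of \citet{BCLS25} gives robustness $1+1/(\rho\alpha)$ with the error term $2nE/(\rho(1-\rho)\alpha^2)$. Theorem \ref{thm:upper} improves both for every $\rho$. For small $\alpha$, its error term is asymptotic to their bound $(1+1/\alpha)nE$ for the unprotected production policy (their Corollary 2.3).
\end{remark}

\subsection{Parallel Machines}
On $M$ identical machines, the rates lie in $[0,1]$ and sum to at most $M$. Running the shortest jobs first is again optimal \citep{McN59,CMM67}. So, with $x_{(1)}\ge\dots\ge x_{(n)}$,
\begin{equation}\label{eq:optM}
\OPT_M(x)=\sum_j\Big\lceil\frac jM\Big\rceil x_{(j)}=\int_0^\infty f(N_z(x))\,dz,\qquad f(N)=\sum_{j=1}^N\Big\lceil\frac jM\Big\rceil .
\end{equation}
Lemma \ref{lem:safe} holds for $\OPT_M$ with the same proof.

Here we use a simpler variant of \swf. Among the unfinished jobs that have signaled, the first $M$ (or all, if there are fewer) are heads and run at rate $1$. The pool shares the remaining capacity equally, with rates capped at $1$. An error is \emph{exposed} when a job finishes with $s_j\ne\alpha p_j$, or reaches $e_j=s_j/\alpha$ without finishing. From then on, the algorithm runs round robin.

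\begin{theorem}\label{thm:parallel}
For every $M\ge1$, this algorithm is $(1+\alpha)$-consistent and $R(\alpha)$-robust.
\end{theorem}
The proof is in Appendix \ref{app:parallel}. The robustness known earlier for $M$ machines was also $1+1/\alpha$ \citep{BCLS25}. We claim no smoothness for this variant.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
For every $M\ge1$ and $\alpha\in(0,1)$, a deterministic $(1+\alpha)$-consistent and $\gamma$-robust algorithm on $M$ machines has $\gamma\ge R(\alpha)$.
\end{theorem}
\begin{proof}[Proof Sketch]
The adversary withholds all signals for a while, and then places a truthful signal just beyond the elapsed time of each job. Consistency forces these elapsed times to be almost equal, so the algorithm must have explored by water-filling. We then stop when a $1/(\gamma+1)$ fraction of the jobs has finished, and add the consistency and safety constraints. For this fraction the unknown stopping time cancels, and what remains is $(\gamma-2)(\gamma+1)\ge1/\alpha-1$. The complete proof is in Appendix \ref{app:lower}.
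\end{proof}

\begin{remark}[\textbf{Finer Progress Bars}]
Suppose that bars display further untrusted levels after the first level $\alpha$. Lemma \ref{lem:safe} still holds, and the proof of Theorem \ref{thm:lower} applies unchanged. An algorithm can also ignore the later signals. Hence the optimal robustness at consistency $1+\alpha$ is $R(\alpha)$ for bars of every granularity.
\end{remark}

To treat larger values of the consistency, define for $\gamma>2$
\begin{equation}\label{eq:beta}
q=\frac{(\gamma-2)(\gamma+1)}{\gamma^2}=1-\frac{\gamma+2}{\gamma^2},\qquad \beta_*(\gamma)=\gamma\big(1-q^{\gamma/(\gamma+2)}\big).
\end{equation}

\begin{proposition}\label{prop:equal}
Let $\gamma>2$. Every single-machine schedule of $n$ unit jobs that satisfies \eqref{eq:safe} at all times has cost at least $(\beta_*(\gamma)-o(1))\OPT$ as $n\to\infty$.
\end{proposition}
This proposition is not a contribution of ours. As Section \ref{sec:order} confirms, $\beta_*$ is the optimal trade-off for predicted orders, which \citet{BP26} determined first. We prove it in Appendix \ref{app:equal} in the form needed for signals, and there we also deduce the following.

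\begin{corollary}\label{cor:tradeoff}
On one machine, for $\alpha\le\varepsilon<1$, the least robustness of a deterministic $(1+\varepsilon)$-consistent algorithm lies in $[R(\varepsilon)-\frac13,\ R(\varepsilon)]$.
\end{corollary}

\begin{remark}[\textbf{Signals Versus Predictions}]\label{rem:compare}
At consistency $1.2$, progress bars with $\alpha=0.2$ require robustness $R(0.2)=3$. A predicted order allows less, because $\beta_*(3)<1.16$. The reason is that a progress bar forces the water to be poured before any job finishes, which is when it buys the least slack.
\end{remark}

\section{Application II: Optimal Smoothness for Predicted Orders}\label{sec:order}
Suppose now that there is one machine and that the jobs are numbered in a predicted order. This is the special case in which every $s_j=0$ and ties are broken by the prediction. Rule 1 is never used, and \swf\ reduces to the greedy rule of \citet{BP26}. The inversion error $\eta=\eta(p)$ is the excess cost of following the prediction blindly. At robustness $\gamma$, time sharing guarantees $\frac{\gamma}{\gamma-2}(\OPT+\eta)$ \citep[Theorem 10]{LM22}. We find the best possible coefficients of $\OPT$ and $\eta$.

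\begin{theorem}\label{thm:order}
Let $\gamma>2$, $\beta<2$ and $c\ge0$. There is a deterministic algorithm with
$\ALG\le\min\{\gamma\OPT,\ \beta\OPT+c\eta\}$ on all instances if and only if
\[
\beta\ge\beta_*(\gamma)\qquad\text{and}\qquad c\ge\frac{\gamma-\beta}{\gamma-2}.
\]
For a given $\gamma$, \swf\ meets all these guarantees at once.
\end{theorem}
\begin{proof}[Proof Sketch]
We assign a potential to the layers above the water level. It starts at $\OPT$ and ends at $0$. Work on the head raises the potential of a high layer, and the water needed to pay for that work submerges the lowest layer. The potential is chosen so that the gain covers the loss, up to $1/(\gamma-2)$ per unit of inversion error. This yields a lower bound on the final slack. The complete proof is in Appendix \ref{app:order}.
\end{proof}

\begin{remark}[\textbf{Relation to Earlier Work}]
The case $\eta=0$ is the result of \citet{BP26}. To our knowledge, the optimal coefficient $c$ is new, as is the fact that it can be attained together with the optimal $\beta$.
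\end{remark}

\section{Conclusions}
We determined the optimal robustness of optimally consistent deterministic schedulers with untrusted progress bars, on any number of identical machines. The exploration needed to see the signals already provides this robustness, and on one machine water-filling absorbs the errors in the signals. The same algorithm has optimal smoothness for predicted orders. We leave open the additive gap of $1/3$ for $\varepsilon>\alpha$, smoothness on parallel machines, and the power of randomization with progress bars.

\clearpage
\appendix
\noindent{\Large\textbf{Supplementary and Proofs}}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Robustness is Lemma \ref{lem:swf}. Write $E=E^++E^-$, where $E^+=\sum_j(s_j-\alpha p_j)_+$ and $E^-=\sum_j(\alpha p_j-s_j)_+$. Let $p_{ij}=\min\{p_i,p_j\}$, $N_z=N_z(p)$, and
\[
V(y,y')=\int_y^{y'}\binom{N_z+1}2dz,\qquad\text{so that}\quad V(0,\infty)=\OPT .
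\]
For $i<j$ we have $s_i\le s_j$. Hence $\alpha(p_i-p_j)\le(\alpha p_i-s_i)+(s_j-\alpha p_j)$ and $s_i-\alpha p_{ij}\le\max\{s_i-\alpha p_i,\ s_j-\alpha p_j\}$. Summing positive parts over pairs gives
\begin{equation}\label{eq:errors}
\alpha\,\eta(p)\le nE,\qquad \sum_{i<j}(s_i-\alpha p_{ij})_+\le nE^+ .
\end{equation}

For $i<j$, job $j$ is in the pool as long as both jobs are unfinished. So $e_j(\tau_{ij})=h(\tau_{ij})$, and $h(\tau_{ij})\le p_{ij}$ by Lemma \ref{lem:swf}. Also, $e_i(\tau_{ij})\le e_i(t)=\min\{e_i(t),e_j(t)\}+(e_i(t)-e_j(t))_+$. Thus \eqref{eq:pairs} gives, for every $t$,
\begin{equation}\label{eq:Abound}
A(t)\le\OPT(e(t))+\eta(e(t))+W(t),\qquad W(t):=\sum_{i<j}h(\tau_{ij}).
\end{equation}
Let $t_*$ be the end of the last interval in which Rule 3 is used, or $t_*=0$ if it is never used. In both cases $\sigma(t_*)=0$. Put $H=h(t_*)$, $e=e(t_*)$ and $u_z=N_z(e)$.

\medskip\noindent\textbf{Step 1. The Cost of All the Water:} After $t_*$, the level rises only when no unfinished job has signaled. Therefore $h(C_i)\le\max\{H,s_i\}$ for every $i$. At the end of the schedule, the term of the pair $i<j$ in $W$ is thus at most
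\begin{align*}
\max\{\min\{H,p_{ij}\},s_i\}&\le\max\{\min\{H,p_{ij}\},\alpha p_{ij}\}+(s_i-\alpha p_{ij})_+\\
&=\min\{H,p_{ij}\}+\alpha(p_{ij}-H/\alpha)_++(s_i-\alpha p_{ij})_+ .
\end{align*}
Exactly $\binom{N_z}2$ pairs have $p_{ij}>z$. So \eqref{eq:errors} and \eqref{eq:Abound} give
\begin{equation}\label{eq:step1}
\ALG\le\OPT+\eta(p)+V(0,H)+\alpha V(H/\alpha,\infty)+nE^+ .
\end{equation}

\noindent\textbf{Step 2. The Slack at Time $t_*$:} Since $\min\{p_j,H\}\le e_j\le p_j$, we have $u_z=N_z$ for $z<H$. Hence
\[
\OPT(e)\ge V(0,H)+\int_H^\infty\frac{u_z^2}2dz,\qquad W(t_*)\le\sum_{i<j}\min\{H,p_{ij}\}\le V(0,H).
\]
Next, $\eta(e)$ is the integral over $z$ of the number of pairs $i<j$ with $e_i>z\ge e_j$. If such a pair has $p_j\le z$, it is also counted at $z$ in $\eta(p)$. Otherwise $e_j\le z<p_j$, and there are at most $u_z(N_z-u_z)$ pairs of this kind. So
\[
\eta(e)\le\eta(p)+\int_H^\infty u_z(N_z-u_z)\,dz .
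\]
By \eqref{eq:Abound} and $\sigma(t_*)=0$, we have $(\gamma-1)\OPT(e)\le\eta(e)+W(t_*)$. Substituting the three bounds,
\begin{equation}\label{eq:step2}
(\gamma-2)V(0,H)\le\eta(p)+\int_H^\infty\Big(u_zN_z-\frac{\gamma+1}2u_z^2\Big)dz .
\end{equation}

\noindent\textbf{Step 3. Bounding the Layers:} On $[H,H/\alpha]$, we bound the integrand by its maximum over $u_z$, which is $N_z^2/(2(\gamma+1))$. Beyond $H/\alpha$, we bound it by $nu_z$. A job with $e_j>H$ has been the head, so it has $s_j\le H$. Therefore
\[
\int_{H/\alpha}^\infty u_z\,dz=\sum_j(e_j-H/\alpha)_+\le\sum_j(p_j-s_j/\alpha)_+=E^-/\alpha .
\]
Multiply \eqref{eq:step2} by $\alpha(\gamma+1)$, and use $\alpha(\gamma-2)(\gamma+1)=1-\alpha$. This gives
\[
(1-\alpha)V(0,H)\le\alpha V(H,H/\alpha)+(\gamma+1)\big(\alpha\eta(p)+nE^-\big).
\]
Equivalently, $V(0,H)\le\alpha V(0,H/\alpha)+(\gamma+1)(\alpha\eta(p)+nE^-)$. We insert this into \eqref{eq:step1} and apply \eqref{eq:errors}:
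\[
\ALG\le(1+\alpha)\OPT+\frac{nE}\alpha+(\gamma+1)nE+(\gamma+1)nE^-+nE^+ .
\]
The last two terms sum to at most $(\gamma+1)nE$. \qed

\section{Proof of Theorem \ref{thm:parallel}}\label{app:parallel}
We use two bounds on the function $f$ in \eqref{eq:optM}:
\begin{equation}\label{eq:f}
2f(N)\ge N\lceil N/M\rceil,\qquad 2Mf(N)\ge N(N+M).
\end{equation}
The first follows from $\lceil j/M\rceil+\lceil(N+1-j)/M\rceil\ge\lceil N/M\rceil$. In the second, the two sides differ by $r(M-r)$, where $r=N\bmod M$. Integrating it over layers gives the bound of \citet{EEI64},
\begin{equation}\label{eq:EEI}
M\OPT_M(x)\ge\OPT(x)+\tfrac{M-1}2\|x\| .
\end{equation}
Until an error is exposed, the pool has a common level $h$, every unfinished job has $e_j\ge h$, and a head remains a head until it finishes. If a job that has signaled is waiting in the pool, then there are $M$ heads and the level does not move.

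\para{Consistency} On a truthful instance no error is exposed, and $p_1\le\dots\le p_n$. Job $j$ becomes a head at some time $S_j$, with elapsed time exactly $\alpha p_j$. So $C_j=S_j+(1-\alpha)p_j$, and both $S_j$ and $C_j$ are nondecreasing in $j$. Set $C_j=0$ for $j\le0$. There are at most $M$ heads, so $g_j:=S_j-C_{j-M}\ge0$. Unrolling $C_j=C_{j-M}+g_j+(1-\alpha)p_j$, we get
\[
\ALG=(1-\alpha)\OPT_M(p)+\sum_j\Big\lceil\frac{n-j+1}M\Big\rceil g_j .
\]
Consider a time $t$ with $k$ heads and $m\ge1$ pool jobs. The indices $j$ with $C_{j-M}\le t<S_j$ are the first $\min\{M-k,m\}$ pool jobs. Their number equals $m\,dh/dt$, and each has $n-j+1\le m$. Moreover, $m=N_h(\alpha p)$ whenever the level is rising. By \eqref{eq:f}, the last sum is therefore at most
\[
\int m\lceil m/M\rceil\,dh\le2\int_0^\infty f(N_h(\alpha p))\,dh=2\alpha\OPT_M(p).
\]
Hence $\ALG\le(1+\alpha)\OPT_M(p)$.

\para{Robustness} Let $\gamma=R(\alpha)$ and $\sigma=\gamma\OPT_M(e)-A$. Let $t'$ be the first time at which an error is exposed or at most $M$ jobs are unfinished.

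After $t'$, each of the $N$ unfinished jobs runs at rate $\min\{1,M/N\}$. The function $\OPT_M$ is a minimum of linear functions, one for each ordering of the jobs, so it is superadditive. Hence $\OPT_M(e)$ grows at rate at least $\min\{1,M/N\}f(N)$, which is at least $N/2$ by \eqref{eq:f}. Since $A$ grows at rate $N$, the slack does not decrease after $t'$. As $\sigma$ is continuous and $\sigma(0)=0$, it remains to show that $\sigma(t)\ge0$ for $t<t'$.

Fix $t<t'$, and write $e=e(t)$, $h=h(t)$ and $u_z=N_z(e)$. All machines have been busy so far, so the right-hand side of \eqref{eq:pairs} equals $MA(t)$. For each $j$, at most $M-1$ jobs $i<j$ are unfinished when $j$ becomes a head. For these pairs we use $e_j(\tau_{ij})\le e_j$. For all other pairs $i<j$, we have $e_j(\tau_{ij})=h(\tau_{ij})\le\min\{h,e_i,e_j\}$. As in \eqref{eq:Abound}, it follows that
\[
MA(t)\le\OPT(e)+\eta(e)+\int_0^h\binom{u_z}2dz+(M-1)\|e\| .
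\]
Together with \eqref{eq:EEI} and $\gamma\ge2$, this gives
\begin{equation}\label{eq:Msigma}
M\sigma(t)\ge(\gamma-2)\int_0^h\frac{u_z^2}2dz+(\gamma-1)\int_h^\infty\frac{u_z^2}2dz-\eta(e).
\end{equation}
No error has been exposed. So every job has $e_j\le s_j/\alpha$, with equality if it has finished. A job with $e_j>h$ has $s_j\le h$, and hence $u_z=0$ for $z\ge h/\alpha$.

If $i<j$ and $j$ has finished, then $e_i\le s_i/\alpha\le s_j/\alpha=e_j$. So in any pair $i<j$ with $e_i>z\ge e_j$, job $j$ is unfinished, and thus $z\ge e_j\ge h$. With $F=|\{j:e_j\ge h\}|$, we get $\eta(e)\le\int_h^{h/\alpha}u_z(F-u_z)\,dz$. Finally, $u_z\ge F$ for $z<h$. Then \eqref{eq:Msigma} and \eqref{eq:R} yield
\[
M\sigma(t)\ge\frac{(\gamma-2)hF^2}2-\int_h^{h/\alpha}\Big(u_zF-\frac{\gamma+1}2u_z^2\Big)dz
\ge\frac{hF^2}2\Big(\gamma-2-\frac{1/\alpha-1}{\gamma+1}\Big)=0 .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
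We let $n\to\infty$. The constants in $O(\cdot)$ depend only on $\alpha$, $\gamma$ and $M$. Let $b=1/\alpha-1$.

Stretch time by the factor $M$. This turns the schedule into a single-machine schedule, possibly with idle time, and multiplies all costs by $M$. By \eqref{eq:optM}, $M\OPT_M(x)\le\OPT(x)+M\|x\|$. So on a truthful instance with $\|p\|=O(n)$, consistency and Lemma \ref{lem:safe} give
\begin{equation}\label{eq:both}
\ALG\le(1+\alpha)\OPT(p)+O(n),\qquad A(t)\le\gamma\OPT(e(t))+O(n)
\end{equation}
for the stretched schedule.

\medskip\noindent\textbf{Step 1. The Exploration is Flat:} Run the algorithm until time $n$ with no signal and no completion, and let $x=e(n)$. Then $\|x\|\le n$ and $A(n)=n^2$. Define $s_j=x_j+1/n$ and $p_j=s_j/\alpha$. This instance is truthful, it produces the same history up to time $n$, and $\|s\|\le n+1$.

Since $p-x\ge(1-\alpha)p$, inequality \eqref{eq:residual} gives $\ALG\ge n^2+(1-\alpha)\OPT(p)$. By \eqref{eq:both} and \eqref{eq:opt},
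\[
n^2\le2\OPT(s)+O(n)=(n+1)\|s\|-\Gamma(s)+O(n).
\]
Hence $\|s\|=n+O(1)$ and $\Gamma(s)=O(n)$. If $\bar s$ is the mean of the $s_j$, then $\|s-\bar s\mathbf 1\|\le2\Gamma(s)/n$. So $\|s-\mathbf 1\|=O(1)$, and
\begin{equation}\label{eq:flat}
\|p-x-b\mathbf 1\|=O(1),\qquad\|p\|=(b+1)n+O(1),\qquad\Gamma(p)=O(n).
\end{equation}
In particular, \eqref{eq:both} gives $\ALG\le(b+2)n^2/2+O(n)$.

\medskip\noindent\textbf{Step 2. Stopping at the Critical Fraction:} Let $k=\lfloor n/(\gamma+1)\rfloor$, and let $n+T$ be the time of the $k$-th completion. Write $e$ and $A$ for the values at that time. By \eqref{eq:flat}, the $i$-th completion occurs no earlier than $n+bi-O(1)$. Therefore
\begin{equation}\label{eq:Alow}
A\ge n^2+\frac{bk^2}2+(n-k)T-O(n).
\end{equation}
Since $\Gamma$ is a seminorm, $|\Gamma(e)-\Gamma(p-e)|\le\Gamma(p)=O(n)$. We also have $\|e\|\le n+T$ and $\|e\|=O(n)$. So \eqref{eq:opt} gives
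\[
\OPT(e)-\OPT(p-e)=\frac{n+1}2\big(2\|e\|-\|p\|\big)+O(n)\le n^2+nT-\frac{(b+1)n^2}2+O(n).
\]
By \eqref{eq:residual}, $\OPT(p-e)\le(b+2)n^2/2-A+O(n)$. By \eqref{eq:both}, $\OPT(e)\ge A/\gamma-O(n)$. Combining the three inequalities,
\[
\frac{\gamma+1}\gamma A\le\frac32n^2+nT+O(n).
\]
Now insert \eqref{eq:Alow}. Since $\frac{\gamma+1}\gamma(n-k)\ge n$, the terms in $T$ can be dropped. Dividing by $n^2$ and letting $n\to\infty$, we obtain
\[
\frac{\gamma+1}\gamma+\frac b{2\gamma(\gamma+1)}\le\frac32 .
\]
This is $b\le(\gamma-2)(\gamma+1)$, which means $\gamma\ge R(\alpha)$. \qed

\section{Proofs of Proposition \ref{prop:equal} and Corollary \ref{cor:tradeoff}}\label{app:equal}
\noindent\textbf{Proof of Proposition \ref{prop:equal}:} Let $t_1\le\dots\le t_n$ be the completion times and $I_k=\sum_{i\le k}t_i$, so that $A(t_k)=I_k+(n-k)t_k$. At time $t_k$, some $k$ coordinates of $e$ equal $1$. The others form a vector $y\in[0,1]^{n-k}$ with $\|y\|\le t_k-k$. By \eqref{eq:opt},
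\[
\OPT(e(t_k))=\binom{k+1}2+k\|y\|+\OPT(y)\le\frac{(n+k+1)t_k-kn}2 .
\]
Put $J_k=\gamma\binom{n+1}2-n(n-k)-I_k$ and $c_k=(\gamma-2)n+(\gamma+2)k+\gamma$. Then \eqref{eq:safe} at time $t_k$ implies $c_k(n-t_k)\le2J_k$. Since $n-t_k=J_k-J_{k-1}$, we get $J_k\le J_{k-1}/(1-2/c_k)$.

Let $K=\lfloor n/(\gamma+1)\rfloor$. We have $J_0=(\gamma-2)n^2/2+O(n)$, and the Riemann sum $\sum_{k\le K}2/c_k$ tends to $\frac2{\gamma+2}\ln\frac1q$. Since $\frac{\gamma+1}\gamma(\gamma-2)=\gamma q$, it follows that
\[
\frac{\gamma+1}\gamma J_K\le\big(\gamma q^{\gamma/(\gamma+2)}+o(1)\big)\frac{n^2}2 .
\]
Let $e=e(t_K)$. As $\Gamma(\mathbf 1-e)=\Gamma(e)$ and $\|e\|\le\min\{t_K,n\}$, equations \eqref{eq:opt} and \eqref{eq:safe} give
\[
\OPT(\mathbf 1-e)=\OPT(e)+\frac{n+1}2(n-2\|e\|)\ge\frac{A(t_K)}\gamma+\frac{n^2}2-nt_K-n .
\]
By \eqref{eq:residual} and $\frac{\gamma+1}\gamma(n-K)\ge n$,
\[
\ALG\ge\frac{\gamma+1}\gamma I_K+\frac{n^2}2-n=\frac{\gamma n^2}2-\frac{\gamma+1}\gamma J_K+O(n)\ge(\beta_*(\gamma)-o(1))\frac{n^2}2 .
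\]
Since $\OPT=n(n+1)/2$, the claim follows. \qed

\para{Proof of Corollary \ref{cor:tradeoff}} For the upper bound, act as if job $j$ signaled at elapsed time $\min\{p_j,\varepsilon s_j/\alpha\}$. This can be done online, and it turns a truthful instance for $\alpha$ into a truthful instance for $\varepsilon$. Now apply Theorem \ref{thm:upper}.

For the lower bound, take a $(1+\varepsilon)$-consistent and $\gamma$-robust algorithm. We know that $\gamma\ge2$. After an arbitrarily small increase of $\gamma$, we may assume $\gamma>2$. Lemma \ref{lem:safe} and Proposition \ref{prop:equal} give $\varepsilon\ge\beta_*(\gamma)-1$. The binomial series for \eqref{eq:beta} reads $\beta_*(\gamma)=\sum_{k\ge1}b_k$, where
\[
b_1=1,\qquad\frac{b_{k+1}}{b_k}=\frac{k-\gamma/(\gamma+2)}{k+1}\cdot\frac{\gamma+2}{\gamma^2}.
\]
Thus $b_2=\gamma^{-2}$ and $b_3/b_2=(\gamma+4)/(3\gamma^2)$, and the ratios increase with $k$. Comparing with a geometric series,
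\[
\frac1\varepsilon\le\gamma^2-\frac{\gamma+4}3<\Big(\gamma+\frac13\Big)^2-\Big(\gamma+\frac13\Big)-1 .
\]
Since $R(\varepsilon)^2-R(\varepsilon)-1=1/\varepsilon$, we conclude that $\gamma+\frac13>R(\varepsilon)$. \qed

\section{Proof of Theorem \ref{thm:order}}\label{app:order}
\subsection{Necessity}
The proof of Lemma \ref{lem:safe} applies with the predicted order held fixed. Unit jobs have $\eta=0$, so Proposition \ref{prop:equal} gives $\beta\ge\beta_*(\gamma)$.

Next, run the algorithm until time $1$ with no completion, and let $x=e(1)$. On the sizes $x+\xi\mathbf 1$ it pays at least $n$. Letting $\xi\downarrow0$ gives $n\le\gamma\OPT(x)$ and $n\le\beta\OPT(x)+c\eta(x)$. By \eqref{eq:opt}, $0\le\eta(x)\le\Gamma(x)\le n+1-2\OPT(x)$. So any limit point $\omega$ of $\OPT(x)/n$, as $n\to\infty$, satisfies
\[
1/\gamma\le\omega\le1/2,\qquad1\le\beta\omega+c(1-2\omega).
\]
Since $\beta<2$, we have $\omega<1/2$, and $(1-\beta\omega)/(1-2\omega)$ is increasing in $\omega$. Its value at $1/\gamma$ gives $c\ge(\gamma-\beta)/(\gamma-2)$.

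\subsection{Sufficiency}
Let $\delta=\gamma-2$ and $\kappa=\gamma-\beta_*(\gamma)=\gamma q^{\gamma/(\gamma+2)}$. We show that \swf\ satisfies
\begin{equation}\label{eq:goal}
\ALG\le(\gamma-\kappa)\OPT+\frac\kappa\delta\eta .
\end{equation}
This is the claim for $\beta=\beta_*(\gamma)$. For larger $\beta$, take the convex combination of \eqref{eq:goal} and $\ALG\le\gamma\OPT$ that puts weight $(\gamma-\beta)/\kappa$ on \eqref{eq:goal}.

\medskip\noindent\textbf{Step 1. Three Auxiliary Functions:} Let $r_*=1/(\gamma+1)$, and define on $[0,1]$
\[
L(r)=\begin{cases}\big(1+\frac{\gamma+2}\delta r\big)^{\gamma/(\gamma+2)}&\text{if }r\le r_*,\\[2pt]
\big(\gamma-1+(\gamma+1)r\big)/\kappa&\text{if }r\ge r_*,\end{cases}
\]
\[
\mu(r)=\frac{L(r)}{\delta+(\gamma+2)r},\qquad g(r)=\frac{(1-r)L'(r)-L(r)}2 .
\]
Since $1+\frac{\gamma+2}\delta r_*=1/q$, both branches of $L$ have value $\gamma/\kappa$ and slope $(\gamma+1)/\kappa$ at $r_*$. We record four properties.
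\begin{enumerate}
\item[(a)] $L$ is concave and continuously differentiable, and $L(0)=1$.
\item[(b)] $\mu$ is decreasing. On $[0,r_*]$ it equals $\delta^{-1}(1+\frac{\gamma+2}\delta r)^{-2/(\gamma+2)}$, which is also convex. On $[r_*,1]$ its derivative has the sign of $(\gamma+1)(\gamma-2)-(\gamma-1)(\gamma+2)=-2\gamma$. Moreover, $\mu(r_*)=(\gamma+1)/(\gamma\kappa)>1/\kappa$.
\item[(c)] On $[0,r_*]$ we have $L'=\gamma\mu$, so $g(r)=\mu(r)(1-(\gamma+1)r)$. On $[r_*,1]$ we have $g(r)=(1-(\gamma+1)r)/\kappa$. Hence $g(0)=1/\delta$, and $g(r)\ge(1-(\gamma+1)r)/\kappa$ on all of $[0,1]$.
\item[(d)] $g$ is convex. On $[0,r_*]$ it is a product of two nonnegative, decreasing, convex functions, and on $[r_*,1]$ it is linear. At $r_*$ its slope increases from $-(\gamma+1)\mu(r_*)$ to $-(\gamma+1)/\kappa$.
\end{enumerate}

\noindent\textbf{Step 2. The Potential:} With $N_z=N_z(p)$, let
\[
\Phi(N,k)=\frac{(N-k)(N+1)}2L\Big(\frac k{N+1}\Big),\qquad\Psi(t)=\int_{h(t)}^\infty\Phi\big(N_z,N_z(e(t))\big)\,dz .
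\]
The function $\Psi$ is continuous and piecewise linear. It starts at $\OPT$ by \eqref{eq:opt}, and it ends at $0$ because $\Phi(N,N)=0$.

There is always a head, and $a>h$ at all but finitely many times. As the head passes the layer $z=a$, the count $N_z(e)$ changes from $u-1$ to $u$. Just above the level, $N_z=m+v$ and $N_z(e)=v$. So, at all but finitely many times,
\begin{equation}\label{eq:dPsi}
d\Psi=\big(\Phi(N_a,u)-\Phi(N_a,u-1)\big)da-\Phi(m+v,v)\,dh .
\end{equation}
Let $Y$ be the number of pool jobs with $p_j\le a$, so that $N_a=u+m-Y$. While job $i$ is the head, a job $j$ is counted in $Y$ only if $j>i$ and $p_j\le a<p_i$. Hence $\int Y\,da\le\eta$, where the integral runs over the whole schedule.

\medskip\noindent\textbf{Step 3. The Two Terms of \eqref{eq:dPsi}:} Let $B=N_a+1$ and $y=u/B$. By (a), $L(y)-L(y-1/B)\ge L'(y)/B$. So
\[
\Phi(N_a,u)-\Phi(N_a,u-1)=\frac B2\Big((B-u)\big(L(y)-L(y-1/B)\big)-L(y)\Big)\ge Bg(y).
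\]
Put $r=u/(m+u+1)$, and note that $B+Y=m+u+1$. By (d) and $g(0)=1/\delta$,
\begin{equation}\label{eq:head}
\Phi(N_a,u)-\Phi(N_a,u-1)+\frac Y\delta\ \ge\ Bg(y)+Yg(0)\ \ge\ (m+u+1)\,g(r).
\end{equation}
Also, $(m+u+1)(1-(\gamma+1)r)=D$ by \eqref{eq:DG}.

For the second term, put $r'=v/(m+v+1)$. Since $v\ge u$, we have $r'\ge r$. We also have $(m+v+1)(\delta+(\gamma+2)r')=\delta(m+1)+2\gamma v$. So \eqref{eq:DG} and (b) give
\begin{equation}\label{eq:water}
\Phi(m+v,v)=\mu(r')\,G\le\mu(r)\,G .
\end{equation}

\noindent\textbf{Step 4. Monotonicity:} We claim that $d\Psi+d\sigma/\kappa+Y\,da/\delta\ge0$.
\begin{itemize}
\item \textbf{Case 1. Rule 2 Applies:} Here $dh=0$ and $d\sigma=-D\,da$. By (c), the right-hand side of \eqref{eq:head} is at least $D/\kappa$. The claim follows.
\item \textbf{Case 2. Rule 3 Applies:} Here $d\sigma=0$ and $G\,dh=D\,da$. Since $D>0$, we have $r<r_*$. By (c), the right-hand side of \eqref{eq:head} equals $\mu(r)D$. By \eqref{eq:water}, $\Phi(m+v,v)\,dh\le\mu(r)D\,da$. The claim follows again.
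\end{itemize}
Integrating the claim over the whole schedule gives
\[
-\OPT+\frac{\gamma\OPT-\ALG}\kappa+\frac\eta\delta\ge0,
\]
which is \eqref{eq:goal}. \qed

\end{document}
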